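\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\title{Myopic Equilibria in Game Trees:\\ a Short Proof by Kakutani's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Let the payoffs at the end of a finite game tree depend on the conditional distribution that the strategies induce on the set of end points known in common; is there an equilibrium? Simon, Spie\.z and Toru\'nczyk showed that there is a myopic one when the continuation payoffs are given by upper-semi-continuous correspondences with non-empty, compact and convex values. We prove this in a few lines, by applying Kakutani's theorem once, to triples of strategies, beliefs and payoffs. No approximation, perturbation or passage to a limit is used, and their monotonicity assumption is not needed. We also reprove their application, the existence of equilibria in two-player repeated games of incomplete information on one side (finitely many states and moves, moves observed) in which finitely many initial stages are weighted together with the long-run average. The joint plans needed for this, originally obtained from a theorem of Borsuk--Ulam type, are obtained here from Kakutani's theorem and a general position argument.

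{\bf Key words:} Game trees, myopic equilibria, fixed points, repeated games, joint plans

\section{Introduction}

Consider the following situation. Finitely many players move through a finite game tree. When they have finished, they know in common only that the end point lies in a certain set $C$. What they receive depends on the end point, and also on the conditional distribution $q$ that their strategies induce on $C$, for instance because $q$ is the prior of a second game. The continuation payoffs available at $q$ form a set $F_C(q)$. Can strategies and continuation payoffs be chosen to fit each other, so that every pure strategy in use is a best one?

The main theorem of Simon, Spie\.z and Toru\'nczyk (2021) says that they can, provided that each $F_C$ is upper-semi-continuous with non-empty, compact and convex values. We call that paper SST, and refer throughout to its arXiv version, where this is Theorem 3. Its Theorem 4 applies the result to a question of A. Neyman about repeated games.

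The proof in SST has several stages. Myopic equilibria are first shown to exist for continuous payoffs, by means of a retraction onto a simplex and Brouwer's theorem. Each $F_C$ is then approximated by a continuous function, and a large bonus is mixed in wherever $C$ has probability less than $\epsilon$. A limit is taken as $\epsilon\to0$. Finally the bonus is removed, which requires the payoffs to be increasing in the continuation payoffs. The sequel, Simon, Spie\.z and Toru\'nczyk (2020), extends the theorem to correspondences with the spanning property; it builds on the same argument and adds \v Cech homology. We know of no other proof.

Why does a fixed point theorem not apply at once? If the strategies $x$ never reach $C$, there is no conditional distribution on $C$. One may then allow every $q$, but the union of the sets $F_C(q)$ need not be convex. So the payoffs compatible with $x$ need not form a convex set.

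Convexity is lost only because $q$ has been eliminated. Written as
\[ p_x(C)\,q(e)=p_x(e)\qquad(e\in C), \]
where $p_x$ is the distribution of the end point, Bayes' rule is a closed condition, linear in $q$, that has a solution for every $x$. Thus the beliefs compatible with given strategies form a convex set. So do the payoffs available at given beliefs, and so do the best replies at given payoffs and strategies. If all three are kept as variables, Kakutani's theorem applies as it stands. That is the whole proof.

The ingredients are old. Beliefs are a separate component of an equilibrium in Kreps and Wilson (1982). Payoffs depend on beliefs in Geanakoplos, Pearce and Stacchetti (1989) and Battigalli and Dufwenberg (2009). They are selected from a convex valued correspondence, together with the equilibrium, in L. Simon and Zame (1990). Replacing a composition of correspondences by a correspondence on a product is familiar from market equilibrium, see Debreu (1959). Our observation is that these devices remove the difficulty in the theorem of SST.

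The answer to Neyman's question rests on a second result, the existence of joint plan equilibria in the undiscounted game. This was proved by Sorin (1983) for two states, and for any finite number of states by Simon, Spie\.z and Toru\'nczyk (1995), through a new theorem of Borsuk--Ulam type. We do not quote it, but give a proof of about a page, again by Kakutani's theorem. That proof plays no part in the main theorem.

The paper is arranged as follows. The second section contains the fixed point argument, and the third deduces the main theorem. The fourth is devoted to Neyman's question. In the fifth, two examples explain the form in which the main theorem is stated. We do not treat the structure theorem of SST or the extension to the spanning property.

\section{Myopic equilibria}

All our sets lie in Euclidean spaces. A {\em Kakutani correspondence} on a compact set is a correspondence with compact graph and non-empty convex values; equivalently, it is upper-semi-continuous with non-empty, compact and convex values. Kakutani (1941) proved that {\em a Kakutani correspondence from a non-empty compact convex set to itself has a fixed point.} A finite product of Kakutani correspondences is again one.

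For a finite set $S$ let $\Delta(S)$ be the simplex of probability distributions on $S$, and for $u\in\R^S$ let
\[ M(u)=\{x\in\Delta(S)\ |\ x\cdot u=\max_{s\in S}u_s\}. \]
This is the face of $\Delta(S)$ spanned by the $s$ at which $u$ is largest. It is non-empty and convex, and its defining condition is closed in $(u,x)$.

\head{Definition (SST).} Let $N$ be a finite set of players, $S_n$ a non-empty finite set for each $n\in N$, and $\Delta=\prod_{n}\Delta(S_n)$. A point $x\in\Delta$ is a {\em myopic equilibrium} for functions $w^n:\Delta\to\R^{S_n}$ if $x^n\in M(w^n(x))$ for every $n$, that is, if $w^n_s(x)\ge w^n_t(x)$ for all $s,t\in S_n$ with $x^n_s>0$.

\head{Theorem 1.} {\em Let $\Pi$ be compact and convex, let $R$ be a Kakutani correspondence from $\Delta$ to $\Pi$, and let $F$ be one from $\Pi$ to $\R^d$. Let $w^n:\Delta\times\R^d\to\R^{S_n}$, $n\in N$, be continuous. Then there are $x\in\Delta$, $q\in R(x)$ and $\nu\in F(q)$ such that $x$ is a myopic equilibrium for the functions $w^n(\cdot,\nu)$.}

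\head{Proof:} Let $D$ be a closed ball containing all values of $F$. Then
\[ (x,q,\nu)\ \longmapsto\ \Big(\prod_{n\in N}M\big(w^n(x,\nu)\big)\Big)\times R(x)\times F(q) \]
is a Kakutani correspondence from $\Delta\times\Pi\times D$ to itself. Take a fixed point. \done

\section{Game Trees and Continuation Payoffs}

A {\em truncated game tree} is a finite game tree, with information sets and moves of nature, but without payoffs. Let $E$ be its set of end points and $S_n$ the set of pure strategies of player $n$. Each $x\in\Delta$ induces a distribution $p_x$ on $E$, which is multilinear, hence continuous, in $x$. For $s\in S_n$, we write $x^s$ for $x$ with $x^n$ replaced by $s$.

A partition $\cQ$ of $E$ is given. In SST it describes the common knowledge of the players at the end of the tree, but any partition will do. For $C\in\cQ$ with $p_x(C)>0$, let $P_x(\cdot|C)$ be the conditional distribution on $C$. For $\nu\in\R^{E\times N}$, let $\nu_C$ be its projection to $\R^{C\times N}$. If the continuation payoffs are $\nu$, then player $n$ receives $g^{e,n}(\nu^{e,n})$ at the end point $e$, where the functions $g^{e,n}$ are given.

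\head{Theorem 2.} {\em For each $C\in\cQ$ let $F_C$ be an upper-semi-continuous correspondence from $\Delta(C)$ to $\R^{C\times N}$ with non-empty, compact and convex values, and let all $g^{e,n}:\R\to\R$ be continuous. Then there are $x\in\Delta$, $\nu\in\R^{E\times N}$ and $q_C\in\Delta(C)$, $C\in\cQ$, such that

{\rm(a)} $q_C=P_x(\cdot|C)$ whenever $p_x(C)>0$;

{\rm(b)} $\nu_C\in F_C(q_C)$ for every $C\in\cQ$;

{\rm(c)} the numbers $y^n_s=\sum_{e\in E}p_{x^s}(e)\,g^{e,n}(\nu^{e,n})$ satisfy $y^n_s\ge y^n_t$ for all $n\in N$ and $s,t\in S_n$ with $x^n_s>0$.}

\head{Proof:} Let $\Pi=\prod_C\Delta(C)$ and $F(q)=\prod_CF_C(q_C)$, let $w^n_s(x,\nu)$ be the sum in (c), and put
\[ R(x)=\{q\in\Pi\ |\ p_x(C)\,q_C(e)=p_x(e)\ \text{ for all } e\in C\in\cQ\}. \]
These equations are continuous in $(x,q)$, so the graph of $R$ is compact. They say that $q_C=P_x(\cdot|C)$ if $p_x(C)>0$, and they leave $q_C$ free if $p_x(C)=0$. So $R(x)$ is non-empty and convex, and Theorem 1 gives (a), (b) and (c). \done

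\head{Remarks:} a) In the language of SST, conditions (a) and (b) say that the vector $(y^n_s)$ is {\em proper} for $x$. So this is their Theorem 3, without their assumption that the $g^{e,n}$ are increasing. Compactness of the values is assumed in their abstract and used in their proof, though not repeated in their statement; Example 1 in \S5 shows that it cannot be dropped. Neither proof uses perfect recall.

b) The beliefs can also be made consistent in the sense of Kreps and Wilson. Suppose that every $C$ has positive probability under a completely mixed $o\in\Delta$. For $0<\epsilon<1$ apply Theorem 1 with $R$ replaced by the continuous function $x\mapsto\big(P_{(1-\epsilon)x+\epsilon o}(\cdot|C)\big)_C$, and take a cluster point $(x,q,\nu)$ of the resulting triples as $\epsilon\to0$. Since all our conditions are closed, it satisfies (a), (b) and (c). Moreover $q$ is a limit of conditional distributions along completely mixed strategies tending to $x$.

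c) As in SST, the correspondences $F_C$ are data. In an application one must still check that the payoffs $\nu$ can be sustained by strategies of a continuation game. In the next section this is Lemma 2.

\section{Repeated Games with One Informed Player}

Let $K$, $I$ and $J$ be non-empty finite sets. Nature draws a state $k\in K$ according to $p_0\in\Delta(K)$ and reveals it to Player One only. At each stage $l=1,2,\dots$ the two players simultaneously choose moves $i_l\in I$ and $j_l\in J$, which both then observe. Their stage payoffs are $A^k(i_l,j_l)$ and $B^k(i_l,j_l)$. For behaviour strategies $\alpha$ and $\beta$, let $a_m(\alpha,\beta)$ and $b_m(\alpha,\beta)$ be the vectors in $\R^K$ whose $k$th coordinates are the expected average payoffs of the two players over the first $m$ stages in state $k$.

Player $n=1,2$ gives weights $\lambda^n_1,\dots,\lambda^n_T\ge0$, with sum $\lambda^n\le1$, to the first $T$ stages. For $h=(i_1,j_1,\dots,i_T,j_T)\in H=(I\times J)^T$ put
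\[ f^1(k,h)=\sum_{l=1}^T\lambda^1_lA^k(i_l,j_l),\qquad f^2(k,h)=\sum_{l=1}^T\lambda^2_lB^k(i_l,j_l), \]
and, with expectations taken under $p_0$, $\alpha$ and $\beta$,
\begin{align*}
U^1_m(\alpha,\beta)&=\mathbb{E}f^1+(1-\lambda^1)\,p_0\cdot a_m(\alpha,\beta),\\
U^2_m(\alpha,\beta)&=\mathbb{E}f^2+(1-\lambda^2)\,p_0\cdot b_m(\alpha,\beta).
\end{align*}
SST call this a {\em Neyman game}. The pair $(\alpha,\beta)$ is an {\em equilibrium} if the vectors $a_m(\alpha,\beta)$ and $b_m(\alpha,\beta)$ converge and, for all $\alpha'$ and $\beta'$,
\[ \limsup_m U^1_m(\alpha',\beta)\le\lim_m U^1_m(\alpha,\beta),\quad \limsup_m U^2_m(\alpha,\beta')\le\lim_m U^2_m(\alpha,\beta). \]
Neyman asked whether one always exists. Subtracting a constant, we assume from now on that {\em all entries of all the $A^k$ are negative.}

For $q\in\Delta(K)$ let $A(q)=\sum_kq^kA^k$ and $B(q)=\sum_kq^kB^k$. With $\sigma\in\Delta(I)$ and $\tau\in\Delta(J)$, let
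\[ a^*(q)=\max_\sigma\min_\tau\ \sigma A(q)\tau,\qquad b^*(q)=\max_\tau\min_\sigma\ \sigma B(q)\tau . \]
Both functions are continuous, and $a^*<0$. We call the maximising $\sigma$ {\em optimal in} $A(q)$, and the maximising $\tau$ {\em optimal in} $B(q)$. For $\gamma\in\Delta(I\times J)$ let $\gamma A$ and $\gamma B$ be the vectors in $\R^K$ of the expectations of $A^k$ and $B^k$ under $\gamma$. Let
\[ Y=\{y\in\R^K\ |\ y\le0,\ \ y\cdot q\ge a^*(q)\text{ for all }q\in\Delta(K)\}, \]
and let $G$ be the set of $(y,v,\gamma)\in Y\times\Delta(K)\times\Delta(I\times J)$ such that
\begin{equation}\label{plan}
\gamma A\le y,\qquad \gamma A\cdot v=y\cdot v,\qquad \gamma B\cdot v\ge b^*(v).
\end{equation}
Both $Y$ and $G$ are compact. Note that (\ref{plan}) implies $(\gamma A)^k=y^k$ if $v^k>0$.

By a {\em joint plan} for $p\in\Delta(K)$ we mean finitely many triples $(y,v_r,\gamma_r)\in G$ with a common $y$, together with probabilities $\mu_r$ such that $\sum_r\mu_rv_r=p$. These are special cases of the equilibrium joint plans of Aumann and Maschler (1995). The {\em payoff} of the plan is $(y,z)\in\R^K\times\R$, where $z=\sum_r\mu_r\,\gamma_rB\cdot v_r$. Let $\Phi(p)$ be the set of payoffs of joint plans for $p$. By Carath\'eodory's theorem, applied to the points $(v_r,\gamma_rB\cdot v_r)$, plans with $|K|+1$ triples suffice, so $\Phi$ has a compact graph. By the same theorem, a graph stays compact when the values are replaced by their convex hulls.

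The first lemma is the existence theorem of Simon, Spie\.z and Toru\'nczyk (1995). From that paper and Sorin (1983) we take the idea of using independent moves, with Player Two optimal in $B(v)$. A count of dimensions is also central to the original proof; here it takes the form of step b).

\head{Lemma 1.} {\em For every $p\in\Delta(K)$ there is a joint plan.}

\head{Proof:} Let $V(y)$ be the compact set of those $v$ for which $(y,v,\gamma)\in G$ for some $\gamma$. Suppose that the lemma fails, so that $p\notin\conv V(y)$ for all $y\in Y$. Define
\begin{equation}\label{gauge}
\rho(y)=\max_{q\in\Delta(K)}\ \frac{y\cdot q}{a^*(q)}\qquad(y\in\R^K).
\end{equation}
This function is convex, Lipschitz and positively homogeneous, and it is positive at every non-zero $y\le0$. We have $Y=\{y\le0\ |\ \rho(y)\le1\}$, so $\bar y=y/\max(1,\rho(y))$ lies in $Y$ whenever $y\le0$. We reach a contradiction in four steps.

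a) {\em There is a smooth $u:\R^K\to\R^K$ such that}
\begin{equation}\label{sep}
u(y)\cdot v>u(y)\cdot p\qquad\text{for all }y\in Y,\ v\in V(y).
\end{equation}
For $c\in\R^K$, the set of $y\in Y$ such that $c\cdot v>c\cdot p$ for all $v\in V(y)$ is open in $Y$, because $G$ is compact. By the separation theorem these sets cover $Y$. Take a finite subcover, and combine the corresponding vectors $c$ by a smooth partition of unity. Since $G$ is compact, (\ref{sep}) remains true when a small constant vector is added to $u$.

b) For non-empty $L\subseteq K$ regard $\R^L$ as a coordinate subspace of $\R^K$. Let $O_L$ be its open negative orthant, and let $Z_L$ be the set of points of $O_L$ at which the restriction of $\rho$ to $\R^L$ is not differentiable. {\em We may assume that, for every $L$ and every $y\in Z_L$, the numbers $u^k(y/\rho(y))$, $k\in L$, are not all equal.}

Indeed, a convex function on $\R^L$ is differentiable almost everywhere (Rockafellar (1970), Theorem 25.5), so $Z_L$ is a null set in $\R^L$. The map $\Psi_L:O_L\to\R^L$ with coordinates
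\[ \Psi^k_L(y)=\log\rho(y)-u^k\big(y/\rho(y)\big) \]
is locally Lipschitz, so $\Psi_L(Z_L)$ is null too. Hence there are arbitrarily small $c\in\R^K$ whose projection $c_L$ lies outside $\Psi_L(Z_L)$ for every $L$. Suppose that $y\in Z_L$ and $u^k(y/\rho(y))+c^k=t$ for all $k\in L$. By homogeneity the point $\exp(t)\,y/\rho(y)$ is also in $Z_L$, and $\Psi_L$ sends it to $c_L$, which is impossible. So it suffices to replace $u$ by $u+c$.

c) Let $\delta=1/(2|K|)$. With $(\zeta,\sigma,\tau)\in\Delta(K)\times\Delta(I)\times\Delta(J)$ we associate, continuously, a vector $y\le0$ and a distribution $v$:
\[ y^k=\min(1,\zeta^k/\delta)\ \sigma A^k\tau,\qquad v^k=\frac{\max(\zeta^k-\delta,0)}{\sum_{l\in K}\max(\zeta^l-\delta,0)} . \]
(The denominator is at least $1/2$.) Send $(\zeta,\sigma,\tau)$ to the product of
\begin{itemize}
\item the face $M(-u(\bar y))$ of $\Delta(K)$,
\item the convex hull of the set of those $\sigma'$ that are optimal in $A(q)$ for some $q$ attaining the maximum in (\ref{gauge}) at $y$,
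\item the set of those $\tau'$ that are optimal in $B(v)$.
\end{itemize}
This is a Kakutani correspondence. Let $(\zeta,\sigma,\tau)$ be a fixed point, with its $y$ and $v$, and let $L$ be the support of $\zeta$. Then $y\in O_L$, and $v$ is supported in $L$.

We have $\sigma A^k\tau\le y^k$, with equality if $v^k>0$, and $\tau$ is optimal in $B(v)$. So (\ref{plan}) holds for the product distribution $\gamma=\sigma\otimes\tau$. Furthermore
\begin{equation}\label{min}
u^k(\bar y)=\min_{l\in K}u^l(\bar y)\qquad\text{for all }k\in L,
\end{equation}
whence $u(\bar y)\cdot v\le u(\bar y)\cdot p$. If $\rho(y)\le1$, then $\bar y=y\in Y$ and $v\in V(y)$, contrary to (\ref{sep}). Therefore $\rho(y)>1$.

d) Now $\bar y=y/\rho(y)$, so by (\ref{min}) and b) the restriction of $\rho$ to $\R^L$ has a gradient $\xi$ at $y$. If $q$ attains the maximum in (\ref{gauge}) at $y$, the linear function $y'\mapsto y'\cdot q/a^*(q)$ supports $\rho$ at $y$, and so
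\[ \xi^k=q^k/a^*(q)\le0\qquad(k\in L). \]
If in addition $\sigma'$ is optimal in $A(q)$, then
\[ \sum_{k\in L}\xi^k\,\sigma'A^k\tau\ \le\ \sum_{k\in K}\frac{q^k\,\sigma'A^k\tau}{a^*(q)}\ =\ \frac{\sigma'A(q)\tau}{a^*(q)}\ \le\ 1, \]
because the added terms are non-negative and $a^*(q)\le\sigma'A(q)\tau<0$. The left side is linear in $\sigma'$ and does not involve $q$. Since $\sigma$ is a convex combination of such $\sigma'$, it satisfies the same bound. Hence
\[ \rho(y)=\sum_{k\in L}\xi^ky^k\ \le\ \sum_{k\in L}\xi^k\,\sigma A^k\tau\ \le\ 1, \]
which contradicts c). \done

The second lemma is due to Aumann, Maschler and Stearns; see Aumann and Maschler (1995) and Hart (1985). We recall the argument, because we need (ii) also in states of probability zero. It uses the approachability theorem of Blackwell (1956) in this form: {\em if $y\cdot q\ge a^*(q)$ for all $q\in\Delta(K)$, then Player Two has a strategy $\beta_y$ such that $\limsup_m a^k_m(\alpha',\beta_y)\le y^k$ for all $k$ and $\alpha'$.}

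\head{Lemma 2.} {\em Let $|I|,|J|\ge2$, $p\in\Delta(K)$ and $(y,z)\in\conv\Phi(p)$. There are behaviour strategies $\alpha$ and $\beta$ such that

{\rm(i)} $a_m(\alpha,\beta)$ and $b_m(\alpha,\beta)$ converge to vectors $a$ and $b$, with $p\cdot b=z$ and with $a^k=y^k$ whenever $p^k>0$;

{\rm(ii)} $\limsup_m a^k_m(\alpha',\beta)\le y^k$ for all $\alpha'$ and all $k\in K$;

{\rm(iii)} $\limsup_m p\cdot b_m(\alpha,\beta')\le z$ for all $\beta'$.}

\head{Proof:} Let the state be drawn according to $p$. Suppose first that $(y,z)$ is the payoff of a joint plan. In state $k$ Player One selects $r$ with probability $\mu_rv^k_r/p^k$, or with probability $\mu_r$ if $p^k=0$. She announces $r$ by a word of fixed length in her moves, and unused words are read as the first index. The players then follow a fixed sequence of pairs of moves with limit frequencies $\gamma_r$. This gives (i). If she leaves the sequence, Player Two switches to $\beta_y$. If he leaves it, she repeats for ever a mixed move that holds him to $b^*(v_r)$ in $B(v_r)$; one exists by the minimax theorem.

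Let one player deviate. Divide the plays into countably many events, according to the announced $r$ and the history up to the first departure from the sequence, if there is one. If the deviator is Player One and the state is $k$, then conditionally on each event the upper limit of her expected average is at most $y^k$, by the choice of $\beta_y$ or because $\gamma_rA\le y$. If it is Player Two, then $r$ has probability $\mu_r$, and given $r$ the state has distribution $v_r$ and is independent of all moves. So his conditional upper limit is at most $\max(b^*(v_r),\gamma_rB\cdot v_r)=\gamma_rB\cdot v_r$. The payoffs being bounded, Fatou's lemma gives (ii) and (iii).

For a convex combination of payoffs of joint plans, the players begin with a jointly controlled lottery. Cut $[0,1]$ into intervals whose lengths are the weights of the plans. Each player labels two moves $0$ and $1$, all other moves counting as $0$, and plays these two with equal probabilities, independently at each stage and regardless of the state. If at least one player conforms, the sums of the labels modulo $2$ are independent fair bits in every state. Read as binary digits, they almost surely single out one interval in finite time, and the players then start the corresponding plan. If Player One conforms, the history of the lottery is independent of the state. Conditioning on this history, we obtain (i) by dominated convergence, and (ii) and (iii) by Fatou's lemma. \done

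\head{Theorem 3.} {\em Every Neyman game has an equilibrium.}

\head{Proof:} If $|J|=1$, let Player One always make a best move for $A^k$. If $|I|=1$, let Player Two always make a best move for $B(p_0)$. So assume $|I|,|J|\ge2$.

The first $T$ stages form a truncated game tree with end points $E=K\times H$ and perfect recall. By Kuhn (1953), mixed and behaviour strategies are interchangeable in it. For $x\in\Delta=\Delta(S_1)\times\Delta(S_2)$ we have
\[ p_x(k,h)=\pi^1_x(k,h)\,\pi^2_x(h). \]
Here $\pi^1_x(k,h)$ is $p^k_0$ times the $x^1$-probability of the pure strategies compatible with $h$ in state $k$, and $\pi^2_x(h)$ is the $x^2$-probability of the pure strategies compatible with $h$. Let $\Pi=\Delta(K)^H$ and
\begin{gather*}
R(x)=\Big\{q\in\Pi\ \Big|\ q^k_h\sum_{l\in K}\pi^1_x(l,h)=\pi^1_x(k,h)\ \text{ for all }k,h\Big\},\\
F(q)=\prod_{h\in H}\conv\Phi(q_h).
\end{gather*}
Both are Kakutani correspondences, $R$ as in Theorem 2, and $F$ because $\Phi$ has a compact graph and, by Lemma 1, non-empty values. For $\nu=(y_h,z_h)_{h\in H}$ let
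\begin{align*}
w^1_s(x,\nu)&=\sum_{k,h}p_{x^s}(k,h)\big(f^1(k,h)+(1-\lambda^1)\,y^k_h\big)\qquad(s\in S_1),\\
w^2_s(x,\nu)&=\sum_{k,h}p_{x^s}(k,h)\big(f^2(k,h)+(1-\lambda^2)\,z_h\big)\qquad(s\in S_2).
\end{align*}
Take $(x,q,\nu)$ from Theorem 1. Let the players use $x$ in the first $T$ stages, and after the history $h$ the strategies of Lemma 2 for $q_h$ and $(y_h,z_h)$. The first $T$ stages change the $m$-stage averages only by $O(1/m)$.

Since $q\in R(x)$, if Player One conforms then the state has conditional distribution $q_h$ after every $h$ of positive probability, whatever Player Two does. In particular, $p_x(k,h)>0$ implies $q^k_h>0$. So by (i) the required limits exist, and $U^n_m$ converges to $x^n\cdot w^n(x,\nu)$.

A deviation of player $n$ acts in the first $T$ stages like some $\tilde x^n\in\Delta(S_n)$. By (ii), applied after each $(k,h)$, or (iii), applied after each $h$, the upper limit of the deviator's payoff is at most $\tilde x^n\cdot w^n(x,\nu)$. This does not exceed $x^n\cdot w^n(x,\nu)$, because $x$ is a myopic equilibrium. \done

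\section{Two examples}

In both examples the $g^{e,n}$ are the identity unless we say otherwise.

\head{Example 1.} Compactness cannot be dropped from Theorem 2. Two players move simultaneously, the first up or down and the second left or right, and $\cQ=\{E\}$. Player One gets $1$ at (up, left) and (down, right), and $0$ otherwise. Player Two gets $1$ at (up, right) and $0$ at (down, right). At the other two end points he gets a common number from a set $W(t)$, where $t$ is the probability that $q\in\Delta(E)$ gives to up, and
\[ W(0)=(0,1],\qquad W(t)=\{t/2\}\quad\text{for }t>0 . \]
The resulting $F_E$ has non-empty, bounded and convex values. It is upper-semi-continuous, since $W(t)\subseteq W(0)$ for all $t$. If $t=0$, Player Two strictly prefers left, and then Player One must play up. If $t>0$, he strictly prefers right, and then she must play down. So (a), (b) and (c) cannot all hold. Replacing $W(t)$ by $\log W(t)$, and taking $g^{e,2}=\exp$ at the two end points concerned, gives the same failure with closed but unbounded values.

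\head{Example 2.} On a set that is not reached, the distribution $q_C$ has to be found together with $x$, as it is both here and in the proof of SST. It cannot be prescribed arbitrarily. Nature chooses one of two equally likely states and tells Player One, who stays out, for a payoff of $0$, or enters. A spectator sees only her move, so the two end points at which she has entered form a set $C\in\cQ$. If $q_C$ gives probability $t$ to the first state, entering pays her $1-2t$ in the first state and $-1$ in the second. She therefore never enters in the second state. If she entered with positive probability in the first, we would have $t=1$ and she would prefer to stay out. So in Theorem 2 the set $C$ is not reached, and then (c) holds exactly when $t\ge1/2$.

\section{References}

\begin{description}
\item Aumann, R. and Maschler, M. (1995), {\it Repeated Games with Incomplete Information}, with the collaboration of R. Stearns, M.I.T. Press.

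\item Battigalli, P. and Dufwenberg, M. (2009), Dynamic Psychological Games, {\it Journal of Economic Theory}, {\bf 144}, pp. 1--35.

\item Blackwell, D. (1956), An Analog of the Minimax Theorem for Vector Payoffs, {\it Pacific Journal of Mathematics}, {\bf 6}, pp. 1--8.

\item Debreu, G. (1959), {\it Theory of Value}, Wiley.

\item Geanakoplos, J., Pearce, D. and Stacchetti, E. (1989), Psychological Games and Sequential Rationality, {\it Games and Economic Behavior}, {\bf 1}, pp. 60--79.

\item Hart, S. (1985), Nonzero-Sum Two-Person Repeated Games with Incomplete Information, {\it Mathematics of Operations Research}, {\bf 10}, pp. 117--153.

\item Kakutani, S. (1941), A Generalization of Brouwer's Fixed Point Theorem, {\it Duke Mathematical Journal}, {\bf 8}, pp. 457--459.

\item Kreps, D. and Wilson, R. (1982), Sequential Equilibria, {\it Econometrica}, {\bf 50}, pp. 863--894.

\item Kuhn, H. (1953), Extensive Games and the Problem of Information, in {\it Contributions to the Theory of Games II}, Princeton University Press, pp. 193--216.

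\item Rockafellar, R.T. (1970), {\it Convex Analysis}, Princeton University Press.

\item Simon, L.K. and Zame, W.R. (1990), Discontinuous Games and Endogenous Sharing Rules, {\it Econometrica}, {\bf 58}, pp. 861--872.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (1995), The Existence of Equilibria in Certain Games, Separation for Families of Convex Functions and a Theorem of Borsuk--Ulam Type, {\it Israel Journal of Mathematics}, {\bf 92}, pp. 1--21.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (2020), Myopic Equilibria, the Spanning Property, and Subgame Bundles, arXiv:2007.12876.

\item Simon, R.S., Spie\.z, S. and Toru\'nczyk, H. (2021), Games of Incomplete Information and Myopic Equilibria, {\it Israel Journal of Mathematics}, {\bf 241}, pp. 721--748; arXiv:1801.02444 (first posted 2018).

\item Sorin, S. (1983), Some Results on the Existence of Nash Equilibria for Non-Zero Sum Games with Incomplete Information, {\it International Journal of Game Theory}, {\bf 12}, pp. 193--205.
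\end{description}

\end{document}
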